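# Causal Factorization into Random Orthogonal Blocks via Coalescing Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

POET trains a weight matrix by repeatedly merging into it orthogonal blocks of size $b$ placed on random coordinates. Each factor is fixed before the next blocks are drawn. We determine, up to lower-order factors, how many such steps are needed to reach an arbitrary $m\times m$ orthogonal matrix exactly. The known bound exceeds the parameter count by a factor $m\log m$. We give a polynomial-time causal algorithm whose overhead is $O(\log(m/b)\log m)$ for block-stochastic sampling and $m^{o(1)}$ for fully stochastic sampling. We also prove that every causal rule has overhead $\Omega(\log m)$ for almost every target. For random partitions into a bounded number of blocks, the optimal number of steps is therefore $\Theta(\log m)$, where the previous bound was $O(m\log m)$.

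## 1 Introduction

POET, introduced by Qiu et al. [1], trains a weight matrix without changing its singular values, by multiplying it on both sides with orthogonal matrices. Dense orthogonal factors are expensive, so it uses *stochastic primitive optimization* (SPO). SPO draws either one random block of $b$ coordinates or a random partition into such blocks. It learns an orthogonal matrix on each block, merges the result into the weights, and draws again. A merged factor is never revised. The resulting factorization is thus *causal*: each factor is chosen before later blocks are known.

With one block per step, counting parameters shows that order $(m/b)^2$ steps are needed to reach a general $m\times m$ orthogonal matrix. Lemma 1 of [1] gives a causal factorization with $O(m\,(m/b)^2\log m)$ steps. A tangent-space heuristic in the same paper suggests that the extra factor $m$ is unnecessary, but it varies all factors at once. *Can a method that never sees its next block make use of nearly all its parameters?* There are two obstacles.

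- **Waiting for the last pair.** Eliminating a column ends with two specific rows that must fall into a common block. This wait alone takes as many steps as the parameter count, and ordinary elimination pays it $m$ times.
- **Non-commutativity.** Rotations cannot be executed in whatever order their supports arrive. If an adversary orders the supports, a factor of order $m$ is unavoidable (Proposition 1).

Our algorithm never tries to produce one prescribed row. It asks for *any* row in a large subspace. This freedom lets a new elimination avoid the few rows that older eliminations still occupy, so many eliminations wait at the same time. The contributions are:

- A causal, exact, polynomial-time factorization that matches the parameter count up to logarithms for block-stochastic SPO, and up to $m^{o(1)}$ for fully stochastic SPO.
- A lower bound showing that the logarithm in the heuristic of [1] is necessary for every causal rule, whatever its computational power.
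- A proof that covering all coordinate pairs, the only property of the blocks used in [1], cannot give such a result.

## 2 From Parameter Counting to Causal Factorization

Let $2\le b\le m/2$, $q=m/b$ and $N=m(m-1)/2$. A *pattern* is a collection of disjoint $b$-subsets of $\{1,\dots,m\}$, called blocks. A *primitive* for a pattern acts by an arbitrary element of $O(b)$ on each block and as the identity elsewhere. The patterns $\pi_1,\pi_2,\dots$ are independent and follow one of the two laws of [1].

- **Fully stochastic (FS):** a single uniformly random block.
- **Block-stochastic (BS):** a uniformly random partition into $q$ blocks, where $b$ divides $m$.

A pair of coordinates is *covered* if it lies in one block. This has probability

$$\theta=\frac{b(b-1)}{m(m-1)}\in\Big[\frac1{2q^2},\frac1{q^2}\Big]\ \text{ (FS)},\qquad \theta=\frac{b-1}{m-1}\in\Big[\frac1{2q},\frac1q\Big]\ \text{ (BS)}.$$

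A primitive has $\theta N$ parameters, so the parameter count is $1/\theta$ steps. A *causal rule* chooses a primitive $G_t$ for $\pi_t$ as a function of the target $R$ and of $\pi_1,\dots,\pi_t$.

**Theorem 1.** *Fix $A\ge1$ and $\varepsilon>0$. In each case below there is a deterministic causal rule such that, for every $R\in O(m)$, we have $G_c\cdots G_1=R$ with probability at least $1-m^{-A}$.*

- *(a) BS, with $c=O_A(q\log q\,\log m)$.*
- *(b) FS, with $c=O_A\big(q^2(b+\log q)\log m\big)$.*
- *(c) FS, with $c=O_{A,\varepsilon}(q^2m^{\varepsilon})$.*

*Each step uses polynomially many real arithmetic operations, comparisons and square roots. In (a) and (b), the success event is the same for all $R$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for both laws and Haar-almost every $R\in O(m)$, every causal rule satisfies*

$$\mathbb P(G_c\cdots G_1=R)\le \frac{C\,\theta c}{\log m}\qquad\text{for all }c .$$

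## 3 Causal Factorization via Coalescing Vectors

### 3.1 General Framework

We maintain $U=G_t\cdots G_1R^\top$ and aim for $U=I$. For a set $J$ of rows of $U$, write $\langle J\rangle$ for their span. In one step, any rows that share a block may be replaced by any orthonormal basis of their span. The primitives of a pattern form a group, so any number of these operations fit into one step. Procedures on disjoint sets of rows can run in parallel. Probability bounds for a procedure are conditional on everything before it starts.

**Jobs.** A *job* is a set $J$ of rows together with a vector $z\in\langle J\rangle$. To *contract* it, treat each block $B$ that meets $J$ as follows. Rotate the rows $J\cap B$ so that all but the first are orthogonal to $z$, and release those rows from $J$. This preserves $z\in\langle J\rangle$. The job is *finished* when one row remains. If $z\ne0$, that row is parallel to $z$.

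A job finishes slowly, but it releases most of its rows early.

**Lemma 1.** *A job with $s\ge2$ rows, contracted along a fresh pattern, loses at least $\frac{\theta}{12}\,s\min(s-1,q)$ rows in expectation. If $s_0,s_1,\dots$ are its successive sizes, then*

$$\mathbb E\sum_{t\ge0}s_t\mathbf 1[s_t\ge2]\le\Lambda(s_0),\qquad \Lambda(s):=\frac{12}{\theta}\Big(1+\ln q+\frac sq\Big).$$

### 3.2 Efficient Extraction of Rows

A *task* consists of a pool $P$ of $n$ rows, a subspace $L\subseteq\langle P\rangle$ and an integer $k\ge1$ with

$$\dim L\ \ge\ \ell:=k+\lfloor n/8\rfloor. \tag{1}$$

To solve it is to produce $k$ rows in $L$ by operations inside $P$.

**Concurrent jobs.** Call a row of $P$ *occupied* if it belongs to a job, finished or not, and *free* otherwise. At each step, first contract all jobs. Then, while fewer than $\ell$ rows are occupied, do the following.

1. Choose a unit vector $z\in L$ orthogonal to all occupied rows. It exists by (1), and it lies in the span of the free rows.
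2. Start a job with the vector $z$ and all free rows.
3. Contract this job along the current pattern.

**Lemma 2.** *This procedure solves the task with probability at least $1/2$ within $\lceil16\Lambda\rceil$ steps, where $\Lambda=\Lambda(q)$ for BS and $\Lambda=\Lambda(n)$ for FS.*

The bound does not grow with $k$. Logarithmically many stages of tasks then give a full factorization.

**Lemma 3.** *Suppose every task with at most $n$ rows can be solved with probability at least $1/2$ in $\tau$ steps. Then any set of at most $n$ rows can be turned into any prescribed ordered orthonormal basis of its span in $O_A((\tau+1/\theta)\log m)$ steps, with failure probability at most $m^{-A}$.*

### 3.3 Overall Factorization Algorithm

The following algorithm underlies Lemma 3. Let $f_1,\dots,f_n$ be the prescribed basis.

**Step 1: Tree of subspaces.** Take a binary tree of height $h=\lceil\log_2n\rceil$ with leaves $f_1,\dots,f_n$, in which each inner node has two children. Let $V_w$ be the span of the leaves below $w$. Each node keeps a set $Q_w$ of rows known to lie in $V_w$, and has *deficit* $d_w=\dim V_w-|Q_w|$. Initially the root has all $n$ rows and the other sets are empty. The pool $P_v$ consists of the rows of $Q_v$ that belong to neither child of $v$.

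**Step 2: Goals.** Put $y_e=\lfloor2^e\rfloor$. For each non-root node $w$ and $e=h-1,\dots,0,-1$, the goal $(w,e)$ is to achieve $d_w\le y_e$. The goals of two siblings $w,w'$ are taken in the order

$$(w,h-1),\ (w',h-1),\ (w,h-2),\ (w',h-2),\ \dots$$

If the parent $v$ of $w$ is not the root, then $(w,e)$ also waits for $(v,\max(e-1,-1))$.

**Step 3: Extraction.** Work in epochs of $\tau$ steps. In each epoch, attempt every incomplete goal $(w,e)$ whose predecessors are complete. If $d_w\le y_e$, the attempt succeeds automatically. Otherwise, with $v$ the parent of $w$, run the task

$$P=P_v,\qquad L=\langle P_v\rangle\cap V_w,\qquad k=d_w-y_e .$$

On success, add the $k$ rows to $Q_w$ at the end of the epoch. They remain in $Q_v$.

**Step 4: Order and signs.** When all goals are complete, the rows are $\pm f_i$ in some order. Correct the order by swaps, then correct the signs.

Appendix A proves Lemmas 1–3, which give parts (a) and (b) of Theorem 1.

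### 3.4 Large Fully Stochastic Blocks

Under BS, a new job shrinks at once to at most $q$ rows, so one step can start many jobs. Under FS, a new job stays large for a long time, which causes the term $b$ in part (b). To remove it, we eliminate many vectors together and separate them afterwards.

For orthonormal $z_1,\dots,z_j$, call $c_u=(\langle u,z_i\rangle)_{i\le j}$ the *coefficient vector* of a row $u$.

**Lemma 4.** *Consider FS, and let $K$ be sufficiently large in terms of $A$. Let $z_1,\dots,z_j\in\langle J\rangle$ be orthonormal, with their indices divided into groups $I_1,\dots,I_\lambda$. Suppose $|J|\ge K\lambda qj\ln m$. In $2\lceil Kq\ln m\rceil$ steps, with failure probability at most $m^{-A}$, we can rotate $J$ so that each row $u$ receives one of two kinds of label:*

- *a label $a$, in which case $c_u$ is supported in $I_a$;*
- *a label $(i,a)$ with $i\notin I_a$, in which case $c_u$ is supported in $\{i\}\cup I_a$.*

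The rows labeled $(i,a)$ form an ordinary job for the projection of $z_i$. Every row this job releases involves only the group $I_a$. Appendix B applies this recursively to prove part (c).

## 4 Discussions and Insights

**Step complexity.** The table compares orders of magnitude. The earlier BS bound is what the proof of Lemma 1 in [1] gives with the BS value of $\theta$.

| | Parameter count | Qiu et al. [1] | Theorem 1 | Theorem 2 (lower bound) |
|---|---|---|---|---|
| BS | $q$ | $mq\log m$ | $q\log q\log m$ | $q\log m$ |
| FS | $q^2$ | $mq^2\log m$ | $q^2m^{o(1)}$ | $q^2\log m$ |
| FS, $b=2$ | $m^2$ | $m^3\log m$ | $m^2\log^2m$ | $m^2\log m$ |

**Consequence for POET.** Every matrix with the same singular values as $W_0$ has the form $RW_0P$ with $R,P$ orthogonal. Apply Theorem 1 on the left and, after transposing, on the right. The merge-then-reinitialize scheme can then reach any such matrix exactly, within the stated number of merges on each side.

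**Why the logarithm appears.** The current matrix has a number of algebraically independent degrees of freedom, which must fall from $N$ to $0$. A fresh pattern removes at most a $\theta$ fraction of them on average, however the earlier primitives were chosen. This gives a coupon-collector bound, proved in Appendix C.

**Pair coverage is not enough.** Let $b=2$, and let a *sweep* present every pair once. The argument of [1] clears one column per sweep in any order. In that generality it is optimal up to a constant factor.

**Proposition 1.** *Suppose the order within each sweep is chosen by an adversary who sees the current matrix. Then, for almost every $R$, every causal rule can be forced to use at least $m/2$ sweeps.*

With random pairs, the equivalent of $O(\log^2m)$ sweeps suffices.

**What remains open.** The upper and lower bounds differ by $\log q$ for BS and by $m^{o(1)}$ for FS. All results concern exact factorization of a known target in real arithmetic. They do not say which primitives gradient descent selects, and Theorem 2 does not bound approximate factorization.

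## 5 Related Work and Concluding Remarks

**Related work.** The closest result is Lemma 1 of [1], which introduced the problem and its causal form. Its column elimination is a single job in our terminology. POET-X [2] develops the block-stochastic variant further. When supports can be designed, $N$ plane rotations suffice and can be arranged in $O(m)$ parallel layers [3, 4]. Products of permuted block-diagonal orthogonal matrices appear in [5], and coordinate descent by plane rotations in [6]. Kac's walk uses the FS patterns with $b=2$ and random angles. Recent preprints bound its mixing time by $O(m^2\log m)$ [7] and then $O(m^2)$ [8, 9]. Those results concern the law of the product, and Theorem 2 shows that causal steering cannot be done in $O(m^2)$ steps.

Several tools are borrowed. Contracting a job is a tree reduction as in [10], and Lemma 1 is a discrete form of the total branch length of Kingman's coalescent [11]. Lemma 3 uses a delay-sequence argument from packet routing [12]. The lower bound uses transcendence degree as in algebraic complexity [13], and resembles the dimension count for quantum circuits in [14]. To our knowledge, the concurrent extraction procedure and the separation in Lemma 4 are new.

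**Concluding remarks.** Fixing each factor before seeing the next blocks costs at least a logarithmic factor, and less than any power of $m$. The factor $m$ in the earlier bound comes from eliminating columns one at a time.

# Appendix

## A Proofs of Theorem 1(a) and (b)

**Proof of Lemma 1.** The number of released rows is $\Delta=\sum_B(|J\cap B|-1)_+$. Every integer $x\ge0$ satisfies $(x-1)_+\ge\binom x2-\binom x3$. Three given rows share a block with probability $\theta\frac{b-2}{m-2}\le\theta/q$. For $s\le q+1$, this gives

$$\mathbb E\Delta\ge\theta\binom s2\Big(1-\frac{s-2}{3q}\Big)\ge\frac{\theta s(s-1)}3 .$$

For larger $s$, put $g=\lceil q\rceil$. Then $J$ contains at least $s/(2g)$ disjoint sets of size $g$. Since $\Delta$ is superadditive over disjoint sets, $\mathbb E\Delta\ge\theta s(g-1)/6\ge\theta sq/12$.

Now let $\Phi(s)=\sum_{i=1}^{s-1}1/\min(i,q)$, so that $0\le\Phi(s)\le1+\ln q+s/q$. For $s\ge2$,

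$$\Phi(s)-\Phi(s-\Delta)\ge\frac{\Delta}{\min(s-1,q)},$$

and the right side has expectation at least $\theta s/12$. Summing over time proves the second claim. ∎

**Proof of Lemma 2.** Every job occupies at least one row, and jobs start only while fewer than $\ell$ rows are occupied. Hence at most $\ell\le n$ jobs are ever started. At the end of its first step, a job has at most $q$ rows under BS and at most $n$ under FS.

At the end of each step, count the rows held by unfinished jobs. By Lemma 1, the sum of these counts over all steps has expectation at most $n\Lambda$.

At the end of each step, at least $\ell$ rows are occupied. If fewer than $k$ jobs are finished, the unfinished ones therefore hold at least $\ell-k+1\ge n/8$ rows. The expected number of such steps is at most $8\Lambda$. By Markov's inequality, $k$ jobs are finished after $\lceil16\Lambda\rceil$ steps with probability at least $1/2$. Each provides a row in $L$. ∎

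**Proof of Lemma 3.** For $n=1$ only the sign correction is needed, so let $n\ge2$.

*The tasks are valid.* The pools are disjoint, and at most one goal uses each pool in an epoch. A rotation inside $P_v$ keeps its rows in $V_v$. So the rows of every $Q_w$ stay in $V_w$, whether or not an attempt succeeds.

Consider an attempt at $(w,e)$, with parent $v$ and sibling $w'$. The vectors of $V_w$ orthogonal to $Q_w$ form a space of dimension $d_w$, and they are also orthogonal to $Q_{w'}$. The space $\langle Q_v\rangle$ has codimension $d_v$ in $V_v$. The intersection of these two spaces lies in $L=\langle P_v\rangle\cap V_w$. Therefore $\dim L\ge d_w-d_v$.

The order of the goals gives $d_v\le y_{e-1}$ and $d_w,d_{w'}\le y_{e+1}$. Hence

$$|P_v|=d_w+d_{w'}-d_v\le2^{e+2},\qquad \dim L-k\ge y_e-y_{e-1}\ge\lfloor2^{e-1}\rfloor\ge\lfloor|P_v|/8\rfloor .$$

This is condition (1).

*Paths of goals are short.* Give $(w,e)$ the rank $2(h-e)+4\,\mathrm{depth}(w)+\chi$, where $\chi$ is $0$ for a first child and $1$ for a second child. Each goal has at most two immediate predecessors, both of smaller rank. Ranks lie between $6$ and $6h+3$. So a path in the precedence graph has fewer than $6h$ goals, and there are at most $2n(h+1)2^{6h}$ paths.

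*All goals finish.* Suppose some goal is incomplete after $E$ epochs, and choose one whose predecessors are complete. Move repeatedly to the predecessor that finished last. This yields a path on which a goal was attempted in each of the $E$ epochs, with fewer than $6h$ successes.

On a fixed path, $(4/3)^{\#\text{attempts}}\,2^{-\#\text{successes}}$ is a supermartingale. The event just described thus has probability at most $2^{6h}(3/4)^E$ for that path. A union bound shows that $E=O_A(\log m)$ epochs suffice with failure probability at most $m^{-A}/2$.

*Order and signs.* All deficits now vanish, so the rows form a signed permutation of the $f_i$. Every permutation is a product of two involutions. Implement each involution by swapping its pairs when they are first covered. Then correct each sign when its row first lies in a block. By a union bound, this takes $O_A(\theta^{-1}\log m)$ steps with failure probability at most $m^{-A}/2$. ∎

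**Proof of Theorem 1(a) and (b).** Apply Lemma 3 to all rows of $R^\top$ and the standard basis. Lemma 2 gives $\tau=O(q\log q)$ for BS and $\tau=O(q^2(b+\log q))$ for FS. The sets of row indices used by the algorithm depend only on the patterns, so the success event does too. The numerical work consists of solving linear systems and completing orthonormal bases. ∎

## B Proof of Theorem 1(c)

We use the matrix Chernoff bound for sampling without replacement [15, Theorem 2.2], in the following form. Let $\Gamma$ be the sum of a uniform sample of fixed size from a finite family of positive semidefinite $j\times j$ matrices of norm at most $\delta$. If $\mathbb E\Gamma=\mu I$ and $0<\eta<1$, then

$$\mathbb P(\|\Gamma-\mu I\|>\eta\mu)\le2j\,e^{-\eta^2\mu/(3\delta)}. \tag{2}$$

### B.1 Separating the Vectors

**Proof of Lemma 4.** Let $n=|J|$, and write $S$ for the current block. At all times $\sum_{u\in J}c_uc_u^\top=I_j$.

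*First half: equalize the norms.* For $\lceil Kq\ln m\rceil$ steps, rotate $J\cap S$ so that its rows have equal values of $\|c_u\|^2$. To do so, repeatedly rotate a row above their mean against one below it until one of the two reaches the mean.

Let $V=\sum_u(\|c_u\|^2-j/n)^2$, which is initially at most $m$. Given $|J\cap S|=r\ge1$, a step reduces $V$ by $(r-1)V/(n-1)$ in expectation. Since $\mathbb Er=n/q\ge2$, the expectation of $V$ contracts by a factor $1-1/(2q)$. By Markov's inequality, outside probability $m^{3-K/2}$ we end with

$$\|c_u\|^2\le\delta:=8j/n\qquad\text{for all }u\in J. \tag{3}$$

*Second half: assign labels.* We maintain (3) and label every row of $J\cap S$ at each step. Put

$$\Gamma=\sum_{u\in J\cap S}c_uc_u^\top,\qquad \eta=\frac1{4\sqrt\lambda}.$$

Apply (2), with zero matrices for the rows outside $J$, and apply the scalar Chernoff bound to $|J\cap S|$. Outside probability $3m^{1-K/384}$, we obtain

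$$\|q\Gamma-I\|\le\eta,\qquad |J\cap S|\ge n/(2q).$$

For each index $i$ in a group preceding $I_a$, let $g_{i,a}$ be column $i$ of $\Gamma$ with the entries outside $I_a$ set to zero. Define

$$w_{i,a}=\alpha e_i+\alpha^{-1}g_{i,a},\qquad \alpha^2=\frac1{4\lambda q}.$$

Then $\Gamma-\sum w_{i,a}w_{i,a}^\top$ is block diagonal with respect to the groups. For fixed $a$, the vectors $g_{i,a}$ form an off-diagonal submatrix of $\Gamma-I/q$, which has norm at most $\eta/q$. Each diagonal block therefore has least eigenvalue at least

$$\frac{1-\eta}q-\lambda\alpha^2-\frac{\eta^2}{\alpha^2q^2}=\frac{1/2-\eta}{q}>0 .$$

Factor these blocks by Cholesky. This writes $\Gamma$ as a sum of at most $\lambda j$ terms $ww^\top$, where each $w$ has one of the supports in the lemma.

Split each term into $\lceil\|w\|^2/\delta\rceil$ equal terms. The number of terms is then at most

$$\lambda j+\frac{\operatorname{tr}\Gamma}{\delta}\le\lambda j+\frac n{4q}\le\frac n{2q}.$$

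Pad with zero vectors to obtain $|J\cap S|$ vectors. Two matrices $X,Y$ of equal shape with $X^\top X=Y^\top Y$ differ by an orthogonal left factor. So one primitive makes these vectors the coefficient vectors of $J\cap S$. Its rows are now labeled, and (3) still holds.

Outside probability $m^{1-K}$, every row of $J$ lies in some block during these $\lceil Kq\ln m\rceil$ steps. A union bound completes the proof for large $K$. ∎

### B.2 Compressing a Subspace

Fix $A\ge10$ and $0<\varepsilon\le1/2$, on which implicit constants may now depend. We may assume $m$ is large, since part (b) covers the remaining values. Put

$$\lambda=\lceil m^{\varepsilon^2}\rceil,\qquad H=\lceil\varepsilon^{-2}\rceil,\qquad H'=\lceil\log_\lambda q\rceil\le H .$$

A *phase* consists of $2\lceil Kq\ln m\rceil$ steps. An event is *reliable* if it fails with conditional probability at most $m^{-A}$. For large $K$, two facts hold.

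**(F1)** If $Z\subseteq\langle J\rangle$ has dimension $j$, one phase reliably reduces $J$ to at most $2qj$ rows whose span contains $Z$.

Indeed, at each step we can make all but $j$ rows of $J\cap S$ orthogonal to $Z$ and release them. While $s=|J|>2qj$, the expected loss is at least $s/q-j\ge s/(2q)$.

**(F2)** A job contracted for $a\ge1$ phases reliably has at most $\max(1,q/a)$ rows.

Indeed, above that size we have $\min(s-1,q)\ge q/(2a)$. By Lemma 1, the expected loss per step is at least $s/(48aq)$.

**Lemma 5.** *Let $Z\subseteq\langle J\rangle$ have dimension $j$, a power of $\lambda$, and let $|J|\le2qj$. There is a procedure of $O(\lambda q)$ phases, which may borrow free rows at the start of a phase, with the following properties unless one of at most $m^4$ reliable events fails.*

1. *It ends holding at most $\lambda^2j$ rows, whose span contains $Z$.*
2. *It holds at most $f(a)$ rows during phase $a$, where $f$ depends only on $j$ and the fixed parameters, and $\sum_af(a)\le\lambda^3qj$.*

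*Proof.* An *item of height $h$* is a set of rows together with a subspace of their span of dimension at most $\lambda^h$. Start from $(J,Z)$, with height $\log_\lambda j\le H$. An item with zero subspace releases its rows. An item of height $0$ is run as an ordinary job. An item of height $h\ge1$ proceeds as follows.

- It borrows $\lceil K\lambda^{h+1}q\ln m\rceil$ rows and applies Lemma 4 for one phase, with groups of size at most $\lambda^{h-1}$.
- For each label $(i,a)$, it runs a job on the rows with that label, using the projection of $z_i$ onto their span. Rows released by this job are orthogonal to $z_i$. The item keeps them and relabels them $a$.
- After $1,\lambda,\dots,\lambda^{H'}$ phases of contraction, it hands its rows labeled $a$ to a new item of height $h-1$, for each $a$. The new subspace is the projection of $\operatorname{span}\{z_i:i\in I_a\}$ onto the span of those rows.

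*Correctness.* Rows labeled $a$ are orthogonal to every $z_i$ with $i\notin I_a$. Hence an item's subspace always lies in the sum of its children's subspaces and the span of its own rows. By induction on the height, $Z$ lies in the span of all held rows.

*Counting.* An item has at most $(H+1)\lambda$ children. So the sum of $\lambda^h$ over all items is at most $j\sum_{d\le H}(H+1)^d=O(j)$. Consequently there are $O(\lambda j)$ jobs, and $O(\lambda qj\log m)$ rows are borrowed in total.

Since $q\le\lambda^{H'}\le\lambda q$, (F2) shows that all jobs have finished after $O(\lambda q)$ phases. Only their $O(\lambda j)\le\lambda^2j$ rows are then held. This proves the first property.

*Rows held.* The possible creation times of items form a deterministic set of size at most $(H+2)^H$. Call the two phases following each such time *busy*. In each of these $O(1)$ phases, we hold no more rows than we ever take, namely $O(\lambda qj\log m)$.

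In any other phase, each existing item is in its $a$-th contraction phase for some $a\ge2$. If it has positive height, its last handover came after at least $\min(a/\lambda,q)$ contraction phases. It kept only the rows of its jobs then, and has gained none since. By (F2), it holds at most $1+\lambda q/a$ rows per job. The same bound holds at height $0$.

Summing over $O(\lambda q)$ phases and $O(\lambda j)$ jobs gives $O(\lambda^2qj\log m)\le\lambda^3qj$. Applying these bounds to the full tree of possible items defines $f$. ∎

### B.3 Recursion on the Number of Rows

Let $\beta=m^\varepsilon$. We construct numbers $t_r$ such that any set of at most $\beta^r$ rows can reliably be turned into a prescribed orthonormal basis of its span in $t_r$ phases. A single row needs only a sign, so $t_0=1$.

Given $t_r$, consider a task with $n\le\beta^{r+1}$ rows, and put

$$M=\lambda^3q+\lambda^2(t_r+\beta).$$

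If $n<16M$, Lemma 2 solves the task with probability at least $1/2$ in $O(q+n)=O(M)$ phases.

Otherwise, let $j$ be the largest power of $\lambda$ with $j\le n/(16M)$. Start $\lceil k/j\rceil$ *batches*, one per phase. A batch starts after the older batches have borrowed their rows for that phase. It does the following.

1. Choose a $j$-dimensional $Z\subseteq L$ orthogonal to all occupied rows. Take all free rows and apply (F1).
2. Apply Lemma 5.
3. Spend $t_r$ phases turning $j$ of its remaining rows into a basis of $Z$, and release the others. This is possible because it holds at most $\lambda^2j\le n/\beta\le\beta^r$ rows.

We check that there is always room. The batches in stages 2 and 3 have distinct ages. Together they therefore hold at most

$$\sum_af(a)+\lambda^2jt_r\le jM$$

rows. When a batch starts, completed batches hold at most $k-1$ rows. By (1),

$$\dim L\ge k-1+n/8\ge k-1+jM+j,$$

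so $Z$ exists. At any time, completed batches hold at most $k-1+j$ rows. Since $n\ge\dim L$, the same inequality shows that every borrowing request can be met.

The attempt uses at most $2m^5$ reliable events, and we abort it if one fails. It thus succeeds with probability at least $1/2$. Since $n/j\le16\lambda M$, it lasts $O(\lambda M)$ phases.

Lemma 3 now gives $t_{r+1}=O(\lambda M\log m)$. For large $m$, this implies

$$t_{r+1}\le\lambda^5(t_r+q+\beta),\qquad\text{and hence}\qquad t_r\le(2\lambda^5)^r(1+q+\beta).$$

Take $r=\lceil1/\varepsilon\rceil\le2/\varepsilon$, so that $\beta^r\ge m$. Then $t_r=O(qm^{11\varepsilon})$ phases suffice, which is $O(q^2m^{12\varepsilon})$ steps. Replacing $\varepsilon$ by $\varepsilon/12$ proves Theorem 1(c). ∎

## C Proofs of the Lower Bounds

### C.1 Degrees of Freedom of a Single Matrix

A *derivation* of $\mathbb R$ is a $\mathbb Q$-linear map $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. Derivations vanish on $\mathbb Q$ and form a real vector space closed under commutators. Arbitrary real values prescribed on numbers that are algebraically independent over $\mathbb Q$ extend to a derivation [16].

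For $U\in O(m)$, apply derivations entrywise and define

$$\mathcal T(U)=\{(\partial U)U^\top:\partial\text{ a derivation}\},\qquad r(U)=\dim\mathcal T(U).$$

Differentiating $UU^\top=I$ shows that $\mathcal T(U)$ consists of skew-symmetric matrices. Clearly $r(I)=0$.

Almost every $U$ equals $D(I+Q)(I-Q)^{-1}$, where $D$ is a diagonal sign matrix and $Q$ is skew-symmetric with $N$ algebraically independent entries. Then $\partial Q$ can be any skew-symmetric matrix. The Cayley map is rational and a local diffeomorphism, so the chain rule gives $r(U)=N$.

Given disjoint sets of coordinates, let $\mathfrak k$ be the space of skew-symmetric matrices supported on pairs within those sets. Let $G$ act orthogonally on each set and as the identity elsewhere. Then $(\partial G)G^\top\in\mathfrak k$ and $G\mathfrak kG^\top=\mathfrak k$. Moreover,

$$\partial(GU)\,(GU)^\top=(\partial G)G^\top+G\,(\partial U)U^\top G^\top .$$

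Thus $\mathcal T(GU)+\mathfrak k=G(\mathcal T(U)+\mathfrak k)G^\top$. Taking dimensions,

$$r(GU)-\dim(\mathcal T(GU)\cap\mathfrak k)=r(U)-\dim(\mathcal T(U)\cap\mathfrak k). \tag{4}$$

This holds however $G$ was chosen.

### C.2 Proof of Theorem 2

Fix $R$ with $r(R^\top)=N$. Condition on the past, and suppose the current matrix $U$ has $r=r(U)\ge1$. Choose a set $F$ of $r$ pairs whose entries determine an element of $\mathcal T(U)$.

Let $X$ be the number of pairs of $F$ covered by the next pattern, and put $Y=r-X$. An element of $\mathcal T(U)\cap\mathfrak k$ is determined by its entries on those $X$ pairs. By (4), every primitive $G$ satisfies

$$r(GU)\ge Y,\qquad\text{where }\ \mathbb EX=\theta r .$$

We next show that $Y$ is rarely much smaller than $r$. A graph with $k$ edges contains a star or a matching with at least $\sqrt{k/2}$ edges. Take one with $g=\lceil\sqrt k/10\rceil$ edges. If $g\ge2$, then $2g\le m/3$, because $k\le N$.

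Expose the positions of its vertices in the pattern one at a time. The first edge is covered with probability $\theta$. Each later edge has an unexposed endpoint, which falls in the required block with conditional probability at most $b/(m-2g)\le3/4$. So any $k$ given pairs are all covered with probability at most $\theta\gamma_k$, where

$$\gamma_k=(3/4)^{\lceil\sqrt k/10\rceil-1}.$$

Let $k\le r$. If $Y\le r/(2k)$, then a uniformly random $k$-subset of $F$ is entirely covered with probability at least $1/2$. Therefore

$$\mathbb P\big(Y\le r/(2k)\big)\le2\theta\gamma_k. \tag{5}$$

We also have the pointwise bound

$$\log_2\frac{r+1}{Y+1}\le\frac{3X}r+2\sum_{i\ge0:\,2^i\le r}\mathbf 1\big[Y\le r/2^{i+1}\big]. \tag{6}$$

If $Y>r/2$, the first term suffices. Otherwise, let $p\ge1$ be the number of nonzero indicators. Then either $Y>r/2^{p+1}$ or $2^p>r$, and in both cases the left side is at most $p+1\le2p$.

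By (5) and (6), the positive part of the decrease of $\log_2(r+1)$ in one step has conditional expectation at most

$$3\theta+4\theta\sum_{i\ge0}\gamma_{2^i}=O(\theta).$$

Reaching $I$ requires these decreases to sum to at least $\log_2(N+1)$. Markov's inequality proves the theorem. For a randomized rule, condition on its internal randomness. ∎

### C.3 Proof of Proposition 1

Call a pair $\{i,j\}$ *tangent* if $e_ie_j^\top-e_je_i^\top\in\mathcal T(U)$. By (4), a primitive on a non-tangent pair cannot lower $r$, and a primitive on a tangent pair lowers it by at most one.

If $\partial_1U=A_1U$ and $\partial_2U=A_2U$ with rational matrices $A_1,A_2$, then $[\partial_1,\partial_2]U=[A_2,A_1]U$. So if $\{i,j\}$ and $\{j,k\}$ are tangent, with $i\ne k$, then $\{i,k\}$ is tangent.

The adversary presents an unused non-tangent pair whenever one exists. Call a moment *critical* if none exists, counting the end of the sweep as critical. At a critical moment, let $\Pi$ be the partition into connected components of the graph of unused pairs. By the previous paragraph, the corresponding space $\mathfrak k_\Pi$ lies in $\mathcal T(U)$.

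Before the first critical moment of a sweep, $r$ does not decrease. Between consecutive critical moments it decreases by at most one, and $U$ is multiplied by a matrix that is block diagonal for $\Pi$. If the two moments have the same partition, then (4) with $\mathfrak k=\mathfrak k_\Pi$ shows that $r$ is unchanged.

Within a sweep, the partition can only be refined, and this happens at most $m-1$ times. A sweep therefore lowers $r$ by at most $m-1$. Starting from $r=N$, at least $N/(m-1)=m/2$ sweeps are needed. ∎
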